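# A Short Proof of Global Convergence for a Newton-Type Algorithm for Nonnegative Matrix Factorization with Alpha-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Nakatsu and Takahashi for their Newton-type algorithm for nonnegative matrix factorization with the alpha-divergence. As in their theorem, the data matrix is positive, $\alpha\neq0,1$, and the entries of the factors are bounded below by a positive constant. The conclusion is that the iterates have a limit point and that every limit point is stationary. The proof rests on two inequalities for a single update. It does not use Zangwill's theorem, the continuity of the update rule, or the boundedness of level sets.

**Keywords:** Nonnegative matrix factorization · Alpha-divergence · Coordinate descent · Global convergence

## 1 Introduction

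In nonnegative matrix factorization (NMF) [1], a data matrix $\boldsymbol X$ is approximated by a product $\boldsymbol W\boldsymbol H^{\mathrm T}$ of nonnegative matrices. The factors are usually found by iteratively reducing an error function. Such an iteration is called globally convergent if, from every feasible initial point, it has a convergent subsequence and all its subsequential limits are stationary. Modified multiplicative updates are known to have this property [2].

For the alpha-divergence, Nakatsu and Takahashi [3] introduced a coordinate descent algorithm that corrects a Newton step by linear interpolation whenever the derivative changes sign. Other Newton-type algorithms have since been studied for this divergence [4] and for the Kullback–Leibler divergence [5, 6]. For the algorithm of [3], the only convergence proof we know is the original one. It combines Zangwill's global convergence theorem [7] with three lemmas, stated there without detailed proofs: level sets are bounded, updating a nonoptimal variable strictly reduces the error, and the piecewise-defined update rule is continuous.

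In this paper, we prove the same theorem from one elementary lemma. The lemma says that an update never passes the minimizer along its coordinate, and that it is not too short. The first fact confines the iterates to an explicit box and forces the steps to vanish. The second then gives stationarity. No case distinction on $\alpha$ is needed, and the branches of the update rule never have to be matched where they meet.

The algorithm and both theorems below are due to [3]. That paper also observes that the coordinate derivatives are convex or concave, and asserts that the interpolation step preserves their sign. Enclosing a convex or concave function between a tangent and a chord is classical, and Zheng et al. [8] used chords of a concave derivative to guarantee descent in a coordinate method. Inexact coordinate steps that preserve the sign of the derivative appear in Tseng and Bertsekas [9]. Proving that the steps vanish before passing to the limit is a standard technique [10, Chap. 14]. Our contribution is the short argument assembled from these ideas.

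**Notation:** We put $n=MK+NK$ and list the entries of $\boldsymbol W\in\mathbb R^{M\times K}$ and $\boldsymbol H\in\mathbb R^{N\times K}$, in the order in which they are updated, as a vector $\boldsymbol z=(z_1,\dots,z_n)$. The partial derivative with respect to $z_p$ is written $\partial_p$, the Euclidean norm is $\|\cdot\|$, and $X_{\max}$ is the largest entry of $\boldsymbol X$.

## 2 NMF Based on the Alpha-Divergence

### 2.1 Optimization Problem

Fix an $M\times N$ matrix $\boldsymbol X$ with positive entries, a positive integer $K$, a real number $\alpha\ne0,1$ and a constant $\epsilon>0$. The problem considered in [3] is

$$
\text{minimize } D(\boldsymbol z)\quad\text{subject to } \boldsymbol z\in\mathcal F_\epsilon=[\epsilon,\infty)^n, \tag{1}
$$

where

$$
D(\boldsymbol z)=\frac1{\alpha(1-\alpha)}\sum_{i,j}\Big[\alpha X_{ij}+(1-\alpha)(\boldsymbol W\boldsymbol H^{\mathrm T})_{ij}-X_{ij}^\alpha(\boldsymbol W\boldsymbol H^{\mathrm T})_{ij}^{1-\alpha}\Big].
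$$

The function $D$ is smooth on $(0,\infty)^n$.

### 2.2 Properties of the Objective Function

Given $\boldsymbol z\in\mathcal F_\epsilon$ and an index $p$, let $f(t)$, for $t\ge\epsilon$, be the value of $D$ when $z_p$ is replaced by $t$. If $z_p$ is the entry $W_{ik}$, put $u_j(t)=tH_{jk}+\sum_{k'\ne k}W_{ik'}H_{jk'}$. Then $u_j(t)\ge\epsilon t$ and

$$
f'(t)=\sum_j H_{jk}\,\frac{1-(X_{ij}/u_j(t))^\alpha}{\alpha},\qquad
f''(t)=\sum_j H_{jk}^2X_{ij}^\alpha\,u_j(t)^{-\alpha-1}.
$$

For an entry of $\boldsymbol H$, exchange the two factors and transpose $\boldsymbol X$.

The terms of $f''$ are positive and are all monotone in the same direction. Hence

$$
f''>0,\quad\text{and } f' \text{ is convex or concave on } [\epsilon,\infty). \tag{2}
$$

Also, $(1-r^\alpha)/\alpha>0$ for $0<r<1$, so

$$
f'(t)>0\quad\text{whenever } t>X_{\max}/\epsilon. \tag{3}
$$

### 2.3 Optimality Conditions

A point $\boldsymbol z\in\mathcal F_\epsilon$ is *stationary* for (1) if, for every $p$,

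$$
\partial_pD(\boldsymbol z)=0,\qquad\text{or}\qquad z_p=\epsilon\ \text{ and }\ \partial_pD(\boldsymbol z)>0. \tag{4}
$$

## 3 The Algorithm and Its Global Convergence

To update a variable $z_p$ whose current value is $x$, the algorithm computes the truncated Newton point

$$
y=\max\left\{\epsilon,\ x-\frac{f'(x)}{f''(x)}\right\} \tag{5}
$$

and replaces $x$ by

$$
x^+=\begin{cases}
y, & \text{if } f'(x)f'(y)\ge0,\\[1mm]
x+\dfrac{|f'(x)|}{|f'(x)|+|f'(y)|}\,(y-x), & \text{if } f'(x)f'(y)<0.
\end{cases} \tag{6}
$$

In the second case, $x^+$ is the zero of the chord joining $(x,f'(x))$ and $(y,f'(y))$.

This is exactly the rule of Algorithms 1 and 2 in [3]. Their early exit when $f'(x)=0$ agrees with (6), which then gives $x^+=y=x$. Their final truncation at $\epsilon$ has no effect, because $x^+$ lies between $x$ and $y$.

**Lemma 1.** *Every update from a point of $\mathcal F_\epsilon$ satisfies*

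$$
f'(x^+)\,(x^+-x)\le0, \tag{7}
$$

$$
|f'(x)|\,|y-x|\le\big(|f'(x)|+|f'(y)|\big)\,|x^+-x|. \tag{8}
$$

*Proof.* Inequality (8) is trivial in the first case of (6) and is an equality in the second.

For (7) we may assume $x^+\ne x$. Then $f'(x)$ is nonzero and $x^+-x$ has the opposite sign, so it suffices to show that $f'(x)f'(x^+)\ge0$. In the first case of (6) this is the defining condition.

In the second case, $x^+$ lies strictly between $x$ and $y$. By (2), the graph of $f'$ over this interval lies between its chord and its tangent at $x$. At $x^+$ the chord is zero. The tangent still has the sign of $f'(x)$ there, because by (5) its zero is at or beyond $y$, as seen from $x$. Hence $f'(x)f'(x^+)\ge0$. □

**Theorem 1** (Nakatsu and Takahashi [3]). *Let $\boldsymbol X$ have positive entries, and let $K\ge1$, $\alpha\in\mathbb R\setminus\{0,1\}$ and $\epsilon>0$. Starting from any point of $\mathcal F_\epsilon$, apply (5) and (6) to the $n$ variables in a fixed cyclic order, and write $(\boldsymbol W^{(l)},\boldsymbol H^{(l)})$ for the result of $l$ rounds. This sequence has a convergent subsequence, and each of its subsequential limits is a stationary point of (1).*

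*Proof.* Let $\boldsymbol z^s$ be the point reached after $s$ single updates, so that $(\boldsymbol W^{(l)},\boldsymbol H^{(l)})$ is $\boldsymbol z^{nl}$.

1. (Boundedness) If an update increases a variable, then $f'(x^+)\le0$ by (7), and so $x^+\le X_{\max}/\epsilon$ by (3). Thus every $\boldsymbol z^s$ lies in the box
$$
B=[\epsilon,R]^n,\qquad R=\max\{z^0_1,\dots,z^0_n,\ X_{\max}/\epsilon\}.
$$
In particular, $\{\boldsymbol z^{nl}\}$ has a convergent subsequence.

2. (Vanishing steps) The continuous positive functions $\partial_p^2D$ have a common lower bound $m>0$ on $B$. Taylor's formula at $x^+$ and (7) give
$$
f(x)-f(x^+)\ \ge\ f'(x^+)(x-x^+)+\frac m2(x-x^+)^2\ \ge\ \frac m2(x-x^+)^2.
$$
Summing over all updates, we get $\frac m2\sum_s\|\boldsymbol z^{s+1}-\boldsymbol z^s\|^2\le D(\boldsymbol z^0)-\min_BD$. Hence $\boldsymbol z^{s+1}-\boldsymbol z^s\to\boldsymbol 0$.

3. (Stationarity) Suppose that $\boldsymbol z^{nl}\to\boldsymbol z^*$ along a subsequence, and fix $p$. The next update of $z_p$ starts from $\boldsymbol z^{nl+p-1}$, which tends to $\boldsymbol z^*$ along the same subsequence by Step 2. Apply (8) to these updates. By (5), the quantities $x$, $y$, $f'(x)$ and $f'(y)$ are continuous functions of the current point in $\mathcal F_\epsilon$, while $x^+-x\to0$. In the limit,
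$$
f'(x)\,(y-x)=0\quad\text{at } \boldsymbol z^*.
$$
If $f'(x)\ne0$ there, then $y=x$, which by (5) forces $x=\epsilon$ and $f'(x)>0$. So $\boldsymbol z^*$ satisfies (4) for every $p$. □

Since the proof does not require $x^+$ to depend continuously on $\boldsymbol z$, it also applies to Algorithm 3 of [3], which skips some updates and has a stopping test. For $\delta,\eta\ge0$, define the closed sets

$$
\mathcal S_p(\delta,\eta)=\big\{\boldsymbol z\in\mathcal F_\epsilon:\ \partial_pD(\boldsymbol z)\ge-\delta\ \text{ and }\ \big(\partial_pD(\boldsymbol z)\le\delta\ \text{ or }\ z_p\le\epsilon+\eta\big)\big\}.
$$

Condition (4) says that $\boldsymbol z\in\mathcal S_p(0,0)$. Algorithm 3 skips the update of $z_p$ when the current point is in $\mathcal S_p(\delta_3,0)$. It stops when a round ends in $\bigcap_p\mathcal S_p(\delta_1,\delta_2)$.

**Theorem 2** (Nakatsu and Takahashi [3]). *Under the assumptions of Theorem 1, if $0\le\delta_3<\delta_1$ and $\delta_2>0$, this variant performs only finitely many rounds.*

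*Proof.* Suppose that it never stops, and count each skipped update as a step of length zero. Steps 1 and 2 above remain valid, so $\boldsymbol z^{nl}\to\boldsymbol z^*$ along some subsequence.

Fix $p$. If the update from $\boldsymbol z^{nl+p-1}$ is performed for infinitely many $l$ in this subsequence, Step 3 gives $\boldsymbol z^*\in\mathcal S_p(0,0)\subseteq\mathcal S_p(\delta_3,0)$. Otherwise it is skipped for all large such $l$, and $\boldsymbol z^*\in\mathcal S_p(\delta_3,0)$ because this set is closed.

Since $\delta_3<\delta_1$ and $\delta_2>0$, all feasible points sufficiently near $\boldsymbol z^*$ lie in $\bigcap_p\mathcal S_p(\delta_1,\delta_2)$. Some round therefore ends in this set, a contradiction. □

## 4 Conclusion

We have reproved the global convergence and finite termination theorems of [3] under their original assumptions. Inequality (7), obtained by comparing a tangent with a chord, yields both boundedness and vanishing steps. Inequality (8), read directly from the update formula, turns vanishing steps into stationarity. Apart from smoothness, the only properties of the alpha-divergence that enter are (2) and (3).
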